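# Degrees Are Almost Enough: Sharp Gap-Free Bounds for the Degree-based Approximation of Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

DSpar sparsifies a graph by replacing the effective resistance of each edge $uv$ with $1/d_u+1/d_v$. Existing guarantees that this estimate is accurate need a spectral gap, nearly equal degrees, or a dense graph. We determine its accuracy on arbitrary simple graphs. On $n$ nodes, at most $(1+o(1))\frac n\epsilon\ln\frac1\epsilon$ edges have relative error above $\epsilon$, as $\epsilon\to0$. If the average degree is $\bar d$, the mean relative error is at most $(2\ln\bar d+10)/\bar d$. Both bounds are sharp, including their leading constants. The logarithm is absent on regular graphs and comes from hierarchies of hubs. We also bound the $\chi^2$-divergence between resistance sampling and degree sampling by an absolute constant, and obtain spectral guarantees for DSpar that do not involve the gap.

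## 1 Introduction

Sampling edges by effective resistance gives spectral sparsifiers (Spielman & Srivastava, 2011), but the resistances are costly to compute. To speed up Graph Neural Networks (GNNs), DSpar (Anonymous, 2023) uses the score $1/d_u+1/d_v$ instead. Figure 2 of that paper shows the distribution of the resulting relative error over the edges of one dataset. Its theory bounds the worst edge, through the spectral gap $\alpha$.

Two lines of work explain why such a score can be accurate. **The first assumes good expansion** (Lovász, 1993; von Luxburg et al., 2011). It controls every edge, but one bottleneck can make its bounds vacuous. **The second assumes comparable degrees**, as in regular or dense graphs (Hladký et al., 2018; Nachmias & Peres, 2022). It tolerates bottlenecks and controls most edges. Neither covers a graph that has both communities and widely varying degrees. We therefore ask:

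***How bad can the distribution of relative errors be, if nothing is assumed about the graph?***

We answer this question to leading order for simple graphs. Our contributions are as follows.

- We prove that the worst-case mean relative error is $(2\ln\bar d+O(1))/\bar d$. A large *average* degree therefore suffices for the score to be accurate on almost every edge.
- We prove that the worst-case number of edges with relative error above $\epsilon$ is $(1+o(1))\frac n\epsilon\ln\frac1\epsilon$. The upper bound does not depend on the number of edges.
- We show that DSpar, at its usual budget times a factor $t$, becomes a spectral sparsifier after $O(n/t)$ fixed edges are repaired. Without repair, it is one on a subspace of codimension at most $2n/t$.

## 2 Preliminary Analysis

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges and average degree $\bar d=2m/n$. Let $L=D-A$ be its Laplacian and $P=D^{-1}A$. Write $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ for the eigenvalues of $D^{-1/2}LD^{-1/2}$, and put $\alpha=\lambda_2$.

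Let $\delta_v$ be the unit vector at $v$. For an edge $e=uv$, set $b_e=\delta_u-\delta_v$ and

$$R_e=b_e^\top L^+b_e,\qquad \sigma_e=\frac1{d_u}+\frac1{d_v},\qquad \rho_e=\frac{R_e}{\sigma_e},\qquad d_e=\min(d_u,d_v).$$

Thus $R_e$ is the usual electrical resistance, and $d_e\sigma_e\ge1$. We call $|\rho_e-1|$ the **relative error** of $e$. We write $y_+=\max(y,0)$ and $H_r=\sum_{i\le r}1/i$.

We use the following standard facts (Lyons & Peres, 2016).

- Resistance is a metric, and $R_{uv}=\max_x (x_u-x_v)^2/x^\top Lx$ over nonconstant $x$.
- Deleting edges cannot decrease a resistance, and identifying nodes cannot increase it.
- If $z=\sum_ef_eb_e$, then $z^\top L^+z\le\sum_ef_e^2$ (Thomson's principle).
- $\sum_eR_e=n-1$, also on connected multigraphs (Foster's theorem).

Since $\sum_e\sigma_e=n$, the two sampling distributions are $p_e=R_e/(n-1)$ and $p'_e=\sigma_e/n$.

Let $\mu_u=P^\top\delta_u$ be the uniform distribution on the neighbors of $u$. Then $\mu_u-\mu_v=b_e-LD^{-1}b_e$ lies in the range of $L$, and expanding gives

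$$Y_e:=(\mu_u-\mu_v)^\top L^+(\mu_u-\mu_v)=R_e-\sigma_e+\frac2{d_ud_v}.\tag{1}$$

As $Y_e\ge0$ and $2/(d_u+d_v)\le\sigma_e/2$, we obtain

$$-\sigma_e/2\le\rho_e-1\le Y_e/\sigma_e.\tag{2}$$

Edges with $\rho_e<1$ therefore contribute at most $n/2$ to the total error. The difficulty is to bound $Y_e$, the cost of moving current from one neighborhood to the other.

## 3 Gap-Free Degree-based Sparsification

### 3.1 Sampling by degrees

We analyze DSpar as it was proposed.

**Algorithm 1:** DSpar (Anonymous, 2023)

1. Draw $Q$ edges independently from $p'$.
2. For each draw of $e$, add $n/(Q\sigma_e)$ to its weight, starting from zero.
3. Return the weighted graph $G'$, with Laplacian $L'$.

### 3.2 How well do degrees approximate effective resistance?

The known bounds for individual edges depend on $\alpha$.

**Theorem 1** (Corollary 3.3 in Lovász (1993); Proposition 5 in von Luxburg et al. (2011))**.** *Every edge satisfies $\frac12\le\rho_e\le\frac1\alpha$. If $G$ is not bipartite, then also $|\rho_e-1|\le(2+1/\alpha)/d_{\min}$.*

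Some such dependence is unavoidable, since a bridge between two $q$-cliques has $\rho_e=q/2$. It disappears when we average over edges.

**Theorem 2** (Proof in Appendix B)**.** *Every connected simple graph satisfies*

$$\sum_{e\in E}|\rho_e-1|\le n(\ln\bar d+5).$$

*Equivalently, its mean relative error is at most $(2\ln\bar d+10)/\bar d$.*

For example, the DSpar paper lists 232,965 nodes and 11,606,919 edges for Reddit. Every connected simple graph with these two counts has mean relative error below $0.2$.

Our main theorem removes the dependence on $\bar d$ as well.

**Theorem 3** (Proof in Appendix B)**.** *For every connected simple graph and every $\epsilon\in(0,1]$,*

$$\sum_{e\in E}\big(|\rho_e-1|-\epsilon\big)_+\le n\Big(\ln\frac1\epsilon+450\Big).\tag{3}$$

*Consequently, for $\epsilon\le1/8$, the number $N(\epsilon)$ of edges with relative error above $\epsilon$ satisfies*

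$$N(\epsilon)\le\frac n\epsilon\Big(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+O(1)\Big),\tag{4}$$

*where the implied constant is absolute.*

Section 5 shows that both theorems are sharp. For large errors, a separate argument gives small constants.

**Theorem 4** (Proof in Appendix B)**.** *Every connected simple graph satisfies*

$$\sum_{e\in E}(\rho_e-4)_+\le2n\qquad\text{and}\qquad\sum_{uv\in E}\frac{R_{uv}^2}{1/d_u+1/d_v}\le6n.$$

The second inequality says that $\sum_ep_e^2/p'_e\le6n^2/(n-1)^2$. So the importance weights that convert degree sampling into resistance sampling have bounded variance on every graph.

### 3.3 What does DSpar preserve without a gap?

Theorem 2 of the DSpar paper states a spectral error of $\epsilon/\alpha$. The next result keeps the error at $\epsilon$ and confines the effect of bottlenecks to a small set.

**Theorem 5** (Proof in Appendix B)**.** *Let $\epsilon\in(0,1)$, let $t\ge5$ be an integer, and let $Q\ge9tn\ln n/\epsilon^2$. There are sets $F\subseteq E$ and $S\subseteq V$, depending only on $G$ and $t$, with*

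$$|F|\le\frac{2n}{t-4},\qquad s:=|S|\le\frac{2n}{\max(t,d_{\min})},$$

*such that the following hold with probability at least $1-6/n^2$.*

*(a) Setting the weight of every edge of $F$ to one turns $L'$ into a Laplacian $L''$ with $(1-\epsilon)L\preceq L''\preceq(1+\epsilon)L$.*

*(b) $|x^\top L'x-x^\top Lx|\le\epsilon\,x^\top Lx$ for all $x$ that are constant on $S$.*

*(c) For $1\le i\le n-s$, the normalized Laplacian eigenvalues $\lambda_i'$ of $G'$ satisfy*

$$\lambda_i'\le\frac{1+\epsilon}{1-\epsilon}\lambda_{i+s},\qquad\lambda_i\le\frac{1+\epsilon}{1-\epsilon}\lambda'_{i+s}.$$

Thus DSpar preserves the whole spectrum multiplicatively, up to a shift of $s$ in the index. The set $S$ can be found in linear time (Appendix A).

## 4 Related Works and Discussion

**Resistance under expansion.** Theorem 1 extends to all pairs of nodes, whereas our results concern edges. Identity (1) is a form of the second-order expansion behind the bound of von Luxburg et al. (2011). They name bottlenecks and small minimum degree as the two limitations of their results. Theorems 2 and 3 allow both.

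**Regularized resistance.** Our proofs add a diagonal matrix to the Laplacian, as in ridge spectral sparsification (Calandriello et al., 2018). Lee (2014) adds an expander to a graph so that degree sampling becomes valid, at the price of an additive error. We modify the graph only in the analysis, and do so differently at each degree threshold.

**Random $k$-out subgraphs.** Degree sampling is close to letting each node choose $k$ incident edges. Holm et al. (2019) proved that this leaves $O(n/k)$ expected edges between components when $k\ge c\log n$. Chen & Chen (2026) extended the bound to all $k\ge2$. Ghaffari et al. (2020) bounded the number of components by $O(n/d_{\min})$. Theorem 5 gives spectral counterparts of these statements at a larger sampling budget.

### 4.1 Comparison to other arguments using Foster's theorem

The closest earlier result is due to Nachmias & Peres (2022). They combine Foster's theorem with $R_{uv}\ge\frac1{d_u+1}+\frac1{d_v+1}$, which gives $N(\epsilon)=O(n/\epsilon)$ on regular graphs. Kúsz (2026) carries this argument to balanced weighted networks. Hladký et al. (2018) treat dense graphs.

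On a general graph, the total slack in that lower bound is $\sum_v\frac1{d_v+1}-1$. This controls *absolute* errors. Low-degree nodes can make the slack of order $n$, and the argument does not prevent it from falling on edges between hubs, where $\sigma_e$ is tiny. It yields a total relative error of $O(nd_{\max}/d_{\min})$.

Theorem 2 replaces the degree ratio by $\ln\bar d$, which is optimal. To our knowledge, no earlier result shows that the mean relative error tends to zero whenever $\bar d\to\infty$.

### 4.2 Limitations

The results fail for arbitrary edge weights. In a clique with a very heavy perfect matching, the inverse weighted degrees tend to zero, while all other edges keep resistance at least $1/(2n)$.

The constant 450 is not optimized, and the extremal graphs below are very large. Our definition of $F$ uses resistances, so Theorem 5(a) is a structural statement. We report no experiments and make no claim about the test accuracy of GNNs.

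## 5 Worst-Case Graphs

We test the bounds against explicit graphs, with three questions in mind.

- **Q1:** Is the count in Theorem 3 sharp?
- **Q2:** Are the total errors in Theorems 2 and 3 sharp?
- **Q3:** Are the exceptional sets in Theorem 5 needed?

### 5.1 Construction

Fix positive integers $J,\theta_1,\dots,\theta_J$, and let $M$ be a large integer. Put $\ell_J=M$ and $\ell_{i-1}=M\ell_i^2$.

Start with $\ell_0$ **base nodes**, which form a single cell of level 0. For $i=1,\dots,J$:

1. Split each cell of level $i-1$ into $M\ell_i$ child cells of size $\ell_i$.
2. Give each child cell a new **hub**, adjacent to all base nodes in that cell.
3. Give each cell of level $i-1$ a set of $\theta_i\ell_i$ new **anchors**, each adjacent to the hubs of all its children.

The graph is simple and connected. At level $i$, hubs have degree $(1+\theta_i)\ell_i$, anchors have degree $M\ell_i$, and there are $\theta_i\ell_0$ hub–anchor edges. Moreover,

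$$m=\ell_0\sum_i(1+\theta_i),\qquad n=\ell_0\Big(1+\sum_i\Big(\frac1{\ell_i}+\frac{\theta_i}{M\ell_i}\Big)\Big).$$

In particular, $n/\ell_0\to1$ as $M\to\infty$.

**Lemma 1.** *Put $a_i=\frac1{i(1+\theta_i)}$. For large $M$, every hub–anchor edge $e$ of level $i$ has $\rho_e>1+a_i$.*

*Proof.* Let $u$ be the hub of $e$, and let $X$ be its cell. Set $x_u=1$. Set $x=1/i$ on the base nodes of $X$, on the hubs of its proper subcells, and on the anchors given to $X$ or its subcells. Set $x=0$ elsewhere, including at the anchor of $e$.

Only two kinds of edges have a nonzero difference: the edges at $u$, and those from $X$ to the hubs of the $i-1$ larger cells containing it. Hence

$$x^\top Lx=\theta_i\ell_i+\ell_i\Big(1-\frac1i\Big)^2+\ell_i\frac{i-1}{i^2}=d_u(1-a_i).$$

Since $R_e\ge1/x^\top Lx$,

$$\frac1{\rho_e}\le(1-a_i)\Big(1+\frac{1+\theta_i}M\Big).\tag{5}$$

The claim follows because $1/(1-a_i)>1+a_i$. □

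### 5.2 The logarithm and its constant are necessary

The next theorem answers **Q1** and **Q2**.

**Theorem 6.** *(a) For every $\epsilon\in(0,\frac12]$, there are arbitrarily large connected simple graphs with $N(\epsilon)\ge\frac n\epsilon(\ln\frac1\epsilon-2)$.*

*(b) There are connected simple graphs of arbitrarily large average degree with $\sum_e|\rho_e-1|\ge n(\ln\bar d-4)$.*

*(c) For every $\epsilon\in(0,1]$, the left side of (3) can be at least $n(\ln\frac1\epsilon-5)$.*

*Proof.* In each part we take $M$ large and use $H_J\ge\ln(J+1)$.

(a) Take $J=\lfloor1/(2\epsilon)\rfloor$ and $\theta_i=\lfloor1/(i\epsilon)\rfloor-1\ge1$. Then $a_i\ge\epsilon$, so

$$N(\epsilon)\ge\ell_0\sum_i\theta_i\ge\ell_0\Big(\frac{H_J}\epsilon-2J\Big)\ge\frac{\ell_0}\epsilon\Big(\ln\frac1\epsilon-1-\ln2\Big).$$

(b) Take any $J$ and $\theta_i=\lfloor\sqrt{J/i}\rfloor$. Then $J\le\sum_i\theta_i\le2J$, so $3J\le\bar d\le6J$. Also $\sum_ia_i\le\sum_i(iJ)^{-1/2}\le2$. As $\theta_ia_i=1/i-a_i$, the total error is at least

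$$\ell_0(H_J-2)\ge\ell_0(\ln\bar d-2-\ln6).$$

(c) Use the graph from (b) with $J=\lfloor1/\epsilon\rfloor$. Subtracting $\epsilon$ on each hub–anchor edge costs at most $2J\epsilon\ell_0\le2\ell_0$, which leaves at least $\ell_0(\ln\frac1\epsilon-4)$. □

### 5.3 Exceptional sets are necessary

For **Q3**, join $n/q$ cliques of size $q$ in a path, using bridges with distinct endpoints. Each bridge has $\rho_e=q/2$, so the first bound of Theorem 4 has the right order.

If $q=\lceil4Q/n\rceil$, DSpar misses each bridge with probability at least $1/2$. For $n\ge2q$, it therefore misses $\Omega(n^2/Q)$ bridges in expectation. Statement (a) of Theorem 5 requires $F$ to contain every missed bridge. Statement (b) requires $S$ to meet every component of a disconnected sample. So neither set can be omitted.

## 6 Conclusions and Future Work

On every simple graph, the endpoint degrees determine effective resistance to within $1\pm\epsilon$ on all but $(1+o(1))\frac n\epsilon\ln\frac1\epsilon$ edges, and this count is optimal. Future work includes (1) deciding whether the $\ln\ln\frac1\epsilon$ term in (4) is needed, and (2) finding the smallest graphs on which the logarithm appears.

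## A Implementations

The set $S$ comes from a greedy selection in the style of the Vitali covering lemma. Initially all nodes are unmarked. Visit them in nonincreasing order of degree. If more than half of the neighbors of the current node are unmarked, declare it a **center** and mark all its neighbors. With bucket sorting, this takes $O(m)$ time.

Each center $z$ marks more than $d_z/2$ new nodes. Writing $S_k$ for the set of centers of degree at least $k$, we get

$$\sum_{k\ge1}|S_k|=\sum_{z\text{ center}}d_z\le2n.\tag{6}$$

Theorem 5 uses $S=S_t$.

## B Theory

### B.1 A common bound for Theorems 2 and 3

Proof Sketch: For each threshold $k$, we delete the edges whose endpoints both have degree below $k$. We then connect every remaining node to a ground, which makes $Y_e$ small. A trace identity bounds the total effect of the ground. An edge $e$ is counted at $d_e$ thresholds, so summing over $k$ turns absolute errors into relative errors.

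Fix an integer $r\ge1$. For $1\le k\le d_{\max}$, let $B_k=\{v:d_v\ge k\}$. Let $G_k$ consist of the edges meeting $B_k$, together with their endpoints.

In Sections B.1–B.3, the symbols $L,A,P,\mu_v$ and the adjacency $\sim$ refer to $G_k$. Its degrees are $c_v$, while $d_v$ always denotes the degree in $G$. If $v\in B_k$, then $c_v=d_v$. Otherwise, all neighbors of $v$ in $G_k$ lie in $B_k$.

For each $v$, list its neighbors in $G$ as $u_1,\dots,u_{d_v}$ in nonincreasing order of degree. We will use the following observation:

$$u_i\in B_k\text{ for exactly }d_{u_i}\text{ values of }k,\text{ and }c_v\ge i\text{ for each of them.}\tag{7}$$

For each $k$, choose ground weights $0<w_v\le r$. Put $W=\operatorname{diag}(w_v)$, $\Gamma=(L+W)^{-1}$ and $\langle y,z\rangle_k=y^\top\Gamma z$, with norm $\|\cdot\|_k$. The matrix $\Gamma$ has three properties.

- Its entries are nonnegative, by the Neumann series in $\operatorname{diag}(c_v+w_v)^{-1}A$.
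- $\Gamma\preceq W^{-1}$.
- $\|z\|_k^2\le z^\top L^+z$ for $z$ in the range of $L$. Indeed, the two sides are the maxima of $2z^\top x-x^\top(L+W)x$ and $2z^\top x-x^\top Lx$.

Row $v$ of the equation $(L+W)\Gamma\mu_u=\mu_u$ reads

$$(\Gamma\mu_u)(v)=\frac{\mu_u(v)+c_v\langle\mu_u,\mu_v\rangle_k}{c_v+w_v}.\tag{8}$$

For an edge $e=uv$ of $G$ and a node $v$ of $G_k$, define

$$\eta_e=\frac1{d_e\sigma_e}\sum_{k\le d_e}\big(\|\mu_u\|_k^2+\|\mu_v\|_k^2\big),\qquad U_k(v)=\frac{w_v}{c_v+w_v}\sum_{u\sim v}\langle\mu_u,\mu_v\rangle_k.$$

Put $U_k(v)=0$ if $v$ is not in $G_k$.

**Lemma 2.** *For any choice of ground weights,*

$$\sum_{e\in E}\big(|\rho_e-1|-\eta_e\big)_+\le n\Big(H_r+\frac32\Big)+\sum_v\sum_kU_k(v).$$

*Proof.* **Step 1: reduction to $G_k$.** For each edge $e=uv$ of $G_k$, let

$$\Delta_e^k=(\mu_u-\mu_v)^\top(L^+-\Gamma)(\mu_u-\mu_v)\ge0.$$

Identity (1) holds in each component of $G_k$. If $k\le d_e$, passing from $G$ to $G_k$ preserves both endpoint degrees and does not decrease $R_e$. Since $\langle\mu_u,\mu_v\rangle_k\ge0$, the quantity $Y_e$ of $G$ satisfies

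$$Y_e\le\|\mu_u-\mu_v\|_k^2+\Delta_e^k\le\|\mu_u\|_k^2+\|\mu_v\|_k^2+\Delta_e^k.$$

Sum over $k\le d_e$ and divide by $d_e\sigma_e\ge1$. With (2), this gives

$$|\rho_e-1|\le\eta_e+\frac{\sigma_e}2+\sum_{k\le d_e}\Delta_e^k.\tag{9}$$

**Step 2: a trace identity.** Let $\Pi$ be the orthogonal projection onto $\ker L$. We have

$$\sum_{e\in G_k}b_eb_e^\top=L,\qquad P^\top L=LP,\qquad (L^+-\Gamma)L=\Gamma W-\Pi,\qquad P\Pi=\Pi.$$

Since $\mu_u-\mu_v=P^\top b_e$, it follows that

$$\sum_{e\in G_k}\Delta_e^k=\operatorname{tr}\big(P(L^+-\Gamma)LP\big)=\operatorname{tr}(P^2\Gamma W)-\operatorname{tr}\Pi\le\sum_v\frac{w_v}{c_v}\sum_{u\sim v}(\Gamma\mu_u)(v).$$

By (8) and $w_v\le r$, the right side is at most $T_k+\sum_vU_k(v)$, where

$$T_k=\sum_v\sum_{u\sim v}\frac{g(c_v)}{c_u},\qquad g(j)=\frac r{j(j+r)}=\frac1j-\frac1{j+r}.$$

**Step 3: summing $T_k$.** An ordered pair $(v,u)$ with both nodes in $B_k$ contributes at most $1/(d_ud_v)$, and does so for at most $d_u$ values of $k$. Together these pairs contribute at most $n$.

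Every other edge of $G_k$ joins some $v\notin B_k$ to some $u\in B_k$. Its two orientations contribute

$$\frac{g(c_v)}{d_u}+\frac{g(d_u)}{c_v}.$$

Fix $v$, and note that $g$ is decreasing. By (7), the first terms sum over $u$ and $k$ to at most $\sum_{i\le d_v}g(i)$. For each $k>d_v$, the second terms sum over $u$ to at most $g(k)$, because there are $c_v$ of them and each has $d_u\ge k$. The total for $v$ is therefore at most

$$\sum_{i\le d_v}g(i)+\sum_{k>d_v}g(k)=H_r.$$

Thus $\sum_kT_k\le n(1+H_r)$. Summing (9) over the edges, with $\sum_e\sigma_e=n$, proves the lemma. □

### B.2 Proof of Theorem 2

*Proof.* Take $w_v=r$ throughout. Then $\Gamma$ has nonnegative entries and row sums $1/r$, so

$$\langle\mu_u,\mu_v\rangle_k\le\frac1{r\max(c_u,c_v)}.$$

In particular, $\eta_e\le1/r$.

For $k\le d_v$ we have $U_k(v)\le1/d_v$, and these terms sum to at most 1. For $k>d_v$ we have $U_k(v)\le\sum_{u\sim v}\frac1{(c_v+r)d_u}$. By (7), these terms sum to at most

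$$\sum_{i\le d_v}\frac1{i+r}\le\ln(1+d_v/r).$$

Lemma 2, Jensen's inequality and $H_r\le1+\ln r$ now give

$$\sum_e|\rho_e-1|\le n\Big(\frac{\bar d}{2r}+\frac72+\ln(r+\bar d)\Big).$$

Choose $r=\lceil\bar d\rceil=y\bar d$, where $1\le y\le2$. On this interval, $\frac1{2y}+\ln(1+y)$ is increasing and at most $\frac14+\ln3<\frac32$. □

**Remark.** Figure 2 of the DSpar paper uses the error $|p_e-p'_e|/p_e=|1-\frac{n-1}{n\rho_e}|$. By (2) and $\rho_e\ge\frac12$, this is at most $|\rho_e-1|+\sigma_e/2+2/n$. Its mean is thus at most $(2\ln\bar d+13)/\bar d$. By (5), the graphs of Theorem 6(b) match the leading term in this normalization too.

### B.3 Proof of Theorem 3

Proof Sketch: The dependence on $\bar d$ above comes from nodes with many neighbors of high degree. Such a node needs little grounding, because it can spread its current through those neighbors. We reduce its weight and check that $\eta_e$ remains $O(1/r)$.

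Let $\kappa(v)=d_{u_r}$ be the $r$-th largest degree among the neighbors of $v$ in $G$, with $\kappa(v)=0$ if $d_v<r$. At threshold $k$, choose

$$w_v=\begin{cases}r&\text{if }\kappa(v)<k,\\ r\sqrt{k/\kappa(v)}&\text{if }\kappa(v)\ge k.\end{cases}$$

In the second case $c_v\ge r$. Hence $c_v+w_v\ge r$ always holds.

**Lemma 3.** *Let $j\ge k$. If $\nu$ is a nonnegative vector on $G_k$ with total mass at most 1 and entries at most $1/j$, then*

$$\|\nu\|_k\le\tfrac{13}2\beta_j,\qquad\text{where }\beta_j=r^{-1/2}(kj)^{-1/4}.$$

*Proof.* Write $\nu=\nu^{\rm lo}+\nu^{\rm hi}$, where $\nu^{\rm hi}$ is the restriction of $\nu$ to $\{v:\kappa(v)\ge16j\}$. On the support of $\nu^{\rm lo}$ we have $w_v\ge\frac r4\sqrt{k/j}$. As $\Gamma\preceq W^{-1}$ and $\sum_v\nu(v)^2\le1/j$,

$$\|\nu^{\rm lo}\|_k\le2\beta_j.$$

If $16j>n$, then $\nu^{\rm hi}=0$ and we are done. Otherwise, assume by downward induction that the lemma holds for $16j$.

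We move $\nu^{\rm hi}$ in two steps. If a step sends amounts $f(v,u)\ge0$ along edges of $G_k$, Thomson's principle bounds the squared norm of the change by $\sum_{(v,u)}f(v,u)^2$.

First, each $v$ splits its mass equally among its top neighbors $u_1,\dots,u_r$. These have degree at least $16j$, so all their edges lie in $G_k$. The resulting vector $\xi$ has mass at most 1 and entries at most $1/r$. Moreover,

$$\|\nu^{\rm hi}-\xi\|_k^2\le\sum_v\frac{\nu(v)^2}r\le\frac1{rj}\le\beta_j^2.$$

Second, each $z$ splits $\xi(z)$ equally among all its neighbors. The resulting vector $\nu'$ has mass at most 1 and entries at most $1/(16j)$. Moreover,

$$\|\xi-\nu'\|_k^2\le\sum_z\frac{\xi(z)^2}{d_z}\le\frac1{16rj}\le\frac{\beta_j^2}{16}.$$

Since $\beta_{16j}=\beta_j/2$, we conclude that $\|\nu\|_k\le(2+1+\frac14+\frac{13}4)\beta_j=\frac{13}2\beta_j$. □

**Lemma 4.** *For $u\in B_k$ and every node $v$ of $G_k$,*

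$$\|\mu_u\|_k^2\le\frac{43}{r\sqrt{kd_u}},\qquad\langle\mu_u,\mu_v\rangle_k\le\frac{44}{r\,k^{3/4}d_u^{1/4}}.$$

*Proof.* The first bound is Lemma 3 with $j=d_u$. For $v\in B_k$, Cauchy–Schwarz and $d_v\ge k$ give the second bound with constant 43.

For every $z\in B_k$, equation (8) and $c_z+w_z\ge r$ then give

$$(\Gamma\mu_u)(z)\le\frac1{rd_u}+\frac{43}{r\,k^{3/4}d_u^{1/4}}\le\frac{44}{r\,k^{3/4}d_u^{1/4}}.$$

If $v\notin B_k$, then $\mu_v$ is supported on $B_k$, so $\langle\mu_u,\mu_v\rangle_k$ is an average of these values. □

*Proof of Theorem 3.* We use $\sum_{k\le d}k^{-1/2}\le2\sqrt d$ and $\sum_{k\le d}k^{-3/4}\le4d^{1/4}$. Lemma 4 gives

$$\eta_e\le\sum_{k\le d_e}\frac{86}{r\sqrt{kd_e}}\le\frac{172}r.$$

Next fix $v$, and split $\sum_kU_k(v)$ into three ranges.

- **Range $k\le d_v$.** Here $v\in B_k$. Lemma 4, with the roles of $u$ and $v$ exchanged, gives $U_k(v)\le44k^{-3/4}d_v^{-1/4}$. These terms sum to at most 176.
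- **Range $d_v<k\le\kappa(v)$.** All neighbors of $v$ in $G_k$ lie in $B_k$. Hence $U_k(v)\le w_v\cdot\frac{44}{rk}=44/\sqrt{k\kappa(v)}$. These terms sum to at most 88.
- **Range $k>\max(d_v,\kappa(v))$.** Only the $u_i$ with $i<r$ can be neighbors of $v$ in $G_k$. Each is a neighbor only when $k\le d_{u_i}$, so it contributes at most $176/r$ over the whole range. These terms sum to at most 176.

Thus $\sum_kU_k(v)\le440$. Choose $r=\lceil172/\epsilon\rceil\le173/\epsilon$, so that $\eta_e\le\epsilon$. Lemma 2 bounds the left side of (3) by

$$n\Big(1+\ln\frac{173}\epsilon+\frac32+440\Big)\le n\Big(\ln\frac1\epsilon+450\Big).$$

For (4), put $\Lambda=\ln(1/\epsilon)\ge2$ and apply (3) at $\epsilon/\Lambda$. Each edge counted by $N(\epsilon)$ contributes at least $\epsilon(1-1/\Lambda)$, so

$$N(\epsilon)\le\frac n\epsilon\cdot\frac{\Lambda+\ln\Lambda+450}{1-1/\Lambda}=\frac n\epsilon\big(\Lambda+\ln\Lambda+O(1)\big).\qquad\square$$

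### B.4 Proof of Theorem 4

Proof Sketch: Each node has many short paths to centers of at least its own degree. Merging those centers makes the degree estimate an upper bound up to a factor of 4. Foster's theorem measures the cost of the merge.

*Proof.* Fix $k\le d_{\max}$. The set $S_k$ is nonempty, since the first node visited is a center. Let $R^k$ denote resistance in the multigraph $G/S_k$, in which $S_k$ is merged into one node.

Suppose that $d_u\ge k$ and $u$ is not a center. At least $d_u/2$ neighbors of $u$ were marked before $u$ was visited, so each of them is adjacent to a node of $S_k$. For each such neighbor $v$, take the edge $uv$. If $v\notin S_k$, extend it by an edge from $v$ to $S_k$.

These paths are edge-disjoint and have length at most two. Hence $R^k(u,S_k)\le4/d_u$, which is also trivially true for $u\in S_k$. The triangle inequality gives

$$R_e^k\le4\sigma_e\qquad\text{whenever }d_e\ge k.\tag{10}$$

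All differences $R_e-R_e^k$ are nonnegative, and by Foster's theorem they sum to $|S_k|-1$. Using (10) and (6),

$$\sum_e(\rho_e-4)_+\le\sum_ed_e(R_e-4\sigma_e)_+=\sum_k\sum_{e:\,d_e\ge k}(R_e-4\sigma_e)_+\le\sum_k|S_k|\le2n.$$

Finally, $R_e\le1$ implies $\sum_eR_e\rho_e\le4\sum_eR_e+\sum_e(\rho_e-4)_+\le6n$. □

### B.5 Proof of Theorem 5

We follow the sampling argument of Spielman & Srivastava (2011), using this form of the matrix Chernoff bound.

**Lemma 5** (from Theorem 1.1 in Tropp (2012))**.** *Let $X_i$ be finitely many independent positive semidefinite $h\times h$ matrices with $\|X_i\|\le\gamma$ and $\sum_i\mathbb EX_i=I$. For $\epsilon\in(0,1)$,*

$$\Pr\Big[\Big\|\sum_iX_i-I\Big\|>\epsilon\Big]\le2h\exp\Big(-\frac{\epsilon^2}{3\gamma}\Big).$$

*Proof of Theorem 5.* Take $F=\{e:\rho_e>t\}$ and $S=S_t$. Theorem 4 and (6) bound their sizes. Put $\gamma=nt/Q$, so that $\exp(-\epsilon^2/(3\gamma))\le n^{-3}$.

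(a) Work on the range of the Laplacian $L$ of $G$. A draw of $e\notin F$ contributes the matrix

$$\frac n{Q\sigma_e}L^{+/2}b_eb_e^\top L^{+/2},$$

whose norm is $n\rho_e/Q\le\gamma$. A draw in $F$ contributes zero. Split the deterministic matrix $\sum_{e\in F}L^{+/2}b_eb_e^\top L^{+/2}\preceq I$ into $Q$ equal parts, each of norm at most $\gamma$. All these matrices sum to $L^{+/2}L''L^{+/2}$, which has mean $I$. By Lemma 5, (a) fails with probability at most $2/n^2$.

(b) Vectors constant on $S$ correspond to vectors on $G/S$, where $G/S=G$ if $S$ is empty. Every edge has resistance at most $t\sigma_e$ in $G/S$. This follows from (10) if $d_e\ge t$, and from $R_e\le1\le t\sigma_e$ otherwise. Repeat the argument of (a) in $G/S$, with no repaired edges. The failure probability is again at most $2/n^2$.

(c) Let $d'_v$ be the weighted degree of $v$ in $G'$. The ratio $d'_v/d_v$ has mean 1 and is a sum of independent terms in $[0,n/Q]$. By Lemma 5 with $h=1$ and a union bound, all these ratios lie in $[1-\epsilon,1+\epsilon]$, except with probability $2/n^2$.

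Together with (b), this shows that $x^\top Lx/x^\top Dx$ and $x^\top L'x/x^\top D'x$ are within a factor $\frac{1+\epsilon}{1-\epsilon}$ of each other on a subspace of codimension at most $s$. For either graph, this subspace meets the span of the lowest $i+s$ generalized eigenvectors in dimension at least $i$. The Courant–Fischer theorem gives both inequalities. □
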